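\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{Variance Estimation with Heterogeneous Means:\\ Optimality among All Conservative Estimators}
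\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the best conservative variance estimator, among all measurable ones, when observations are dependent and their means are unrestricted. For every covariance cone, every nonsingular Gaussian law and every smooth increasing convex loss, a quadratic form is optimal, and a floored quadratic form has the least mean-squared error (MSE). A necessary and sufficient condition for the optimality of eigenvalue truncation strengthens the main theorem of Yap (2026) and covers balanced multiway clustering with demeaned data. Under $m$-dependence, truncation is inconsistent even when the means are equal. There the least relative MSE is asymptotic to $C(\ell/T)^{4/5}$, where $C\approx1.93$ and $\ell$ is $m$ minus twice the mean lag of the process. An explicit estimator attains this bound, and the result extends to two-way clustering with serially correlated time effects.
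\end{abstract}

\section{Introduction}

Let $Y\in\R^n$ have an unrestricted mean $\mu$ and a covariance $\Sigma$ known to lie in a cone $\cS$. The goal is to estimate $\theta=\tr(W\Sigma)$, which is typically the variance of $\sum_iY_i$. Because the mean cannot be separated from the noise, one settles for an estimator whose expectation is never below $\theta$, and asks which such estimator is best.

Yap (2026, Theorem 3) shows that the eigenvalue truncation (ET) $Y'W^+Y$ has the least expectation, or level, and the least MSE. The competitors in that theorem are quadratic forms. For the MSE they must share the eigenvectors of $W$, and the data must have Gaussian third and fourth moments. Both conclusions assume that $\cS$ contains $qq'$ for every $q$ in an eigenbasis of $W$. If $\theta$ is a variance, and so is nonnegative on $\cS$, this containment forces $W\succeq0$ and leaves nothing to truncate. Yap restores the containment by enlarging the cone, which removes competitors. Two questions remain: what is optimal under the original cone, and can a nonquadratic estimator do better?

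The answers come in three parts.

First, Theorem~\ref{thm:all} solves the optimization problem at Gaussian laws for every cone and over all measurable estimators. A quadratic form minimizes each smooth increasing convex loss, and a floored quadratic form minimizes the MSE. Nonlinearity can lower the MSE by at most one half. The best quadratic form for the MSE truncates the eigenvalues of a shifted least favorable covariance, in place of those of $W$.

Second, Theorem~\ref{thm:et} gives the exact condition under which ET is optimal at all block-isotropic laws, Gaussian or not. The condition involves only blocks of the positive eigenspaces of $W$. The theorem implies the level and MSE optimality in Yap's theorem. It also applies to demeaned data under balanced multiway clustering, with no enlargement of the cone (Corollary~\ref{cor:multi}).

Third, Theorems~\ref{thm:ts} and~\ref{thm:panel} compute the least MSE under serial correlation, with its exact asymptotic constant. They cover an $m$-dependent series and a two-way clustered panel with serially correlated time effects, and they give explicit estimators that attain the constant.

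\textbf{Related literature.} The closest work chooses among conservative quadratic forms. Besides Yap (2026), Harshaw, Middleton and S\"avje (2026) obtain admissible quadratic variance bounds from convex programs, and Klosin and Roth (2026) give an explicit admissible one. Gao and Ding (2023) apply eigenvalue truncation to network kernels. Park and Wager (2026) obtain a conservative rescaling of the Newey--West estimator. Aronow, Green and Lee (2014) show that nonlinear bounds can improve on quadratic ones in randomized experiments. Convex duality for nonnegative quadratic estimators goes back at least to Hartung (1981) and Pukelsheim (1981).

A second strand compares a classical estimator with all unbiased ones (Barankin, 1949; Graybill and Wortham, 1956; Hansen, 2022; Lei and Wooldridge, 2022). The idea of tilting a reference law is borrowed from there. For linear loss and an unrestricted cone, Theorem~\ref{thm:all}(i) is dual to the optimality of linear disclosure of a Gaussian state (Tamura, 2018). The new step is to show that a Gaussian law tilted by the derivative of the loss is a mixture of laws in the model, at each of which the optimal quadratic form is unbiased.

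A third strand concerns long-run variances. The quadratic spectral (QS) window is optimal among nonnegative windows (Priestley, 1962; Epanechnikov, 1969; Andrews, 1991), and the same variational calculation appears below. Chan (2022) and Casini (2023) allow nonconstant means under regularity conditions. Here the bound applies to every conservative estimator, and conservativeness holds for arbitrary means.

\section{Framework}

\subsection{Model and estimators}

The model is that of Yap (2026) with unrestricted means. Fix a symmetric matrix $W$ and a closed convex cone $\cS$ inside the positive semidefinite cone $\Sym_n^+$. Let $\mathcal P(\cS)$ consist of all laws $P$ on $\R^n$ with finite second moments and covariance $\Sigma(P)\in\cS$. The target is $\theta(P)=\tr(W\Sigma(P))$.

\begin{definition}
A Borel function $f:\R^n\to[0,\infty]$ is \emph{conservative} if $\E_Pf(Y)\ge\theta(P)$ for all $P\in\mathcal P(\cS)$. The class of these functions is $\cF$.
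\end{definition}

Nonnegativity is no restriction, since point masses belong to the model. Let $\cS^*=\{B:\tr(B\Sigma)\ge0\text{ for all }\Sigma\in\cS\}$. By Theorem 2 of Yap (2026), the form $y'Ay$ is conservative exactly when $A$ belongs to
\[
\cA:=\{A\succeq0:\ A-W\in\cS^*\}.
\]
Write $B=B^+-B^-$ for the decomposition of a symmetric matrix into its positive and negative spectral parts. Then $W^+\in\cA$. Throughout, $J=\one\one'$ and $M=I-J/n$. An estimator is \emph{location invariant} if $f(y)=f(My)$.

\subsection{Criteria}

A \emph{monotone loss} is a nonconstant, nondecreasing, convex $C^1$ function $\phi:\R\to\R$ whose derivative grows at most polynomially. Set $\phi(\infty)=\infty$. The level criterion is the case $\phi(x)=x$.

A \emph{Gaussian reference} is a law $P_0=N(0,\Psi)$ with $\Psi\succ0$, together with a value $\theta_0=\tr(W\Sigma)$, where $\Sigma\in\cS$ and $\Sigma\preceq\Psi$. When $\Psi=\Sigma$, risk under $P_0$ is risk at a point of the model. Otherwise it is risk at covariance $\Sigma$, averaged over heterogeneous means $\mu\sim N(0,\Psi-\Sigma)$. Since $\cF$ is closed under translation of the argument, any other center is handled by recentering. Define
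\[
R_\cA:=\inf_{A\in\cA}\E_0(Y'AY-\theta_0)^2,\qquad
R_\cF:=\inf_{f\in\cF}\E_0(f(Y)-\theta_0)^2 .
\]
The reference only ranks estimators. Conservativeness is always required over all of $\mathcal P(\cS)$.

\section{Optimal Conservative Estimation}

\subsection{The solution for an arbitrary cone}

\begin{theorem}[Optimality among all estimators]\label{thm:all}
Fix any $W$, any $\cS$ and any Gaussian reference.
\begin{enumerate}
\item[(i)] \textbf{Monotone losses.} For each monotone loss $\phi$, the risk $\E_0\phi(Y'AY)$ has a minimizer over $\cA$. Every minimizer $A_\phi$ satisfies
\[
\E_0\phi(Y'A_\phi Y)\le\E_0\phi(f(Y))\qquad\text{for all }f\in\cF .
\]
\item[(ii)] \textbf{MSE.} With $\phi(x)=(x-\theta_0)_+^2$, the estimator $\max\{\theta_0,Y'A_\phi Y\}$ belongs to $\cF$ and attains $R_\cF$. Moreover $\frac12R_\cA\le R_\cF\le R_\cA$, and the constant $\frac12$ cannot be improved.
\item[(iii)] \textbf{The best quadratic form.} Let $H(\Gamma,t)=(\Psi^{-1/2}\Gamma\Psi^{-1/2}-tI)^+$. Then
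\begin{equation}\label{eq:dual}
R_\cA=\max_{\Gamma\in\cS,\ t\ge0}\Big\{2\tr(W\Gamma)-2t\theta_0-t^2-\tfrac12\|H(\Gamma,t)\|_F^2\Big\}.
\end{equation}
For any maximizer $(\Gamma,t)$, the unique matrix attaining $R_\cA$ is $\frac12\Psi^{-1/2}H(\Gamma,t)\Psi^{-1/2}$, and its bias is $t$.
\end{enumerate}
\end{theorem}

Part (ii) reduces a problem over all measurable functions to a finite-dimensional convex program. Its solution depends on the reference, so it is a benchmark. Section~\ref{sec:ts} shows that the floor $\theta_0$ can be replaced there by an estimate at no asymptotic cost. The Gaussian assumption cannot simply be dropped (Example~\ref{ex}).

\subsection{When eigenvalue truncation is optimal}

Fix a decomposition $W^+=\sum_{k=1}^K\lambda_k\Pi_k$, where the $\Pi_k$ are mutually orthogonal projectors of ranks $d_k\ge1$. The $\lambda_k>0$ need not be distinct. Put
\[
\Pi_0=I-\sum_{k\ge1}\Pi_k,\qquad \tau(y)=(\Pi_0y,\|\Pi_1y\|,\dots,\|\Pi_Ky\|).
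\]

\begin{definition}
A law with finite second moments is \emph{block isotropic} if, for all $k,l\ge1$,
\[
\E[\Pi_kY\mid\tau(Y)]=0,\qquad
\E[\Pi_kYY'\Pi_l\mid\tau(Y)]=1\{k=l\}\,\|\Pi_kY\|^2\,\Pi_k/d_k .
\]
\end{definition}

The joint law of $\Pi_0Y$ and the block norms is unrestricted. In particular, the mean is arbitrary in the directions where $W$ is negative.

\begin{theorem}[Eigenvalue truncation]\label{thm:et}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\Pi_k\in\cS$ for $k=1,\dots,K$.
\item[(b)] At every block-isotropic law and for every monotone loss, ET minimizes $\E\phi(f(Y))$ over $f\in\cF$.
\item[(c)] At every block-isotropic law, ET minimizes $\E[Y'AY]$ over $A\in\cA$.
\end{enumerate}
When they hold, so do the next two statements.
\begin{enumerate}
\item[(d)] If $f\in\cF$ depends only on $\tau(y)$, then $f(y)\ge y'W^+y$ for every $y$.
\item[(e)] Let $Y$ have finite fourth moments and let $\theta_0\le\E[Y'W^+Y]$. Suppose $Y'W^+Y$ has nonnegative covariance with $\|\Pi_kY\|^2$ for each $k\ge1$, and with $(v'Y)^2$ for each $v\in\range\Pi_0$. Let $A\in\cA$. If the law is block isotropic, or if $y'Ay$ depends only on $\tau(y)$, then
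\[
\E(Y'W^+Y-\theta_0)^2\le\E(Y'AY-\theta_0)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with Yap's Theorem 3]
Take the $\Pi_k$ to be rank-one projectors from Yap's eigenbasis. His containment implies (a), and every member of his spectral class depends only on $\tau$. Thus (d) gives the optimality in his part (ii)(a). Applying (b) to a Gaussian law that is diagonal in this basis gives his part (ii)(b). Under his moment assumption,
\[
\Cov(Y'AY,Y'BY)=2\tr(A\Sigma B\Sigma)+4\mu'A\Sigma B\mu .
\]
So the covariance condition in (e) holds for all $\mu$ when $\Sigma$ is diagonal in the basis, and (e) gives the optimality in his part (iii). That condition also holds whenever the blocks $\Pi_kY$, $k\ge0$, are independent, whatever their skewness and kurtosis. His part (i), on minimal correction, needs no containment and is not revisited here.
\end{remark}

\section{Examples and Optimal Corrections}

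\subsection{Multiway clustering}

Consider a balanced $G_1\times\dots\times G_D$ array with each $G_j\ge2$ and one observation per cell. Let $\cS$ contain the covariances that vanish at pairs of cells differing in every index. With the weight matrix $W=J-\bigotimes_j(J_{G_j}-I_{G_j})$ of Cameron, Gelbach and Miller (2011), the target is $\Var(\sum_iY_i)$.

For $e\subseteq\{1,\dots,D\}$, let $\Pi_e$ be the analysis-of-variance projector. It is the Kronecker product with factor $I_{G_j}-J_{G_j}/G_j$ for $j\in e$ and $J_{G_j}/G_j$ for $j\notin e$. Its rank is $d_e=\prod_{j\in e}(G_j-1)$. With $\kappa=\prod_jG_j/(G_j-1)$, define
\[
\widehat V_{\rm odd}:=n\sum_{|e|\text{ odd}}\frac{\|\Pi_eY\|^2}{d_e}=\kappa\,(MY)'W^+(MY).
\]

\begin{corollary}[Optimal multiway correction]\label{cor:multi}
$\widehat V_{\rm odd}$ is conservative. Consider any law in $\mathcal P(\cS)$ under which the $\Pi_eY$, $e\ne\emptyset$, are independent, and each $\Pi_eY$ with $|e|$ odd has a law invariant to relabeling the clusters of each dimension. At this law, $\widehat V_{\rm odd}$ minimizes every monotone loss among the location-invariant members of $\cF$. If fourth moments are finite, it also minimizes the MSE among location-invariant conservative quadratic forms.
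\end{corollary}

For $D=2$ the corollary covers $Y_{gt}=\mu_{gt}+a_g+u_t+e_{gt}$ with independent components. Here $(a_g)$ and $(u_t)$ are iid with any finite-variance laws, $(e_{gt})$ is iid Gaussian, and $\mu$ is any array with constant row means and constant column means. One estimator is optimal at all of these laws:
\[
\widehat V_{\rm odd}=\frac G{G-1}\sum_g\Big(\sum_t(Y_{gt}-\bar Y)\Big)^2+\frac T{T-1}\sum_t\Big(\sum_g(Y_{gt}-\bar Y)\Big)^2 .
\]
This is the sum of one-way estimators of Davezies, D'Haultf\oe uille and Guyonvarch (2021), with the usual degrees-of-freedom factors. Its robustness to heterogeneous means is studied by Xu and Yap (2024). Yap (2026) ranks ET above the uncentered version of that sum. After demeaning and rescaling, the two coincide.

\subsection{Time series with \texorpdfstring{$m$}{m}-dependence}\label{sec:ts}

Let $n=T$ and fix $m\ge1$. Let $\cS$ contain the covariances with $\Sigma_{tu}=0$ for $|t-u|>m$, and let $W_{tu}=1\{|t-u|\le m\}$. The model imposes no stationarity, and $\theta=\Var(\sum_tY_t)$.

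The reference is an invertible moving average $Y_t=\sum_{j=0}^mh_j\varepsilon_{t-j}$ with iid $N(0,1)$ innovations, and $\theta_0$ is its target. Invertibility means that $h(z)=\sum_jh_jz^j$ has no zero in $|z|\le1$. Put
\[
s(\omega)=|h(e^{i\omega})|^2,\qquad \ell=m-2h'(1)/h(1).
\]
The ratio $h'(1)/h(1)$ is the mean lag. With $\beta=36\pi^2/125$ and $Z\sim N(0,1)$, define
\[
C_\cA=\min_{r>0}(\beta/r)^{2/5}\,\E(r+Z)^2,\qquad
C_\cF=\min_{r>0}(\beta/r)^{2/5}\,\E(r+Z)_+^2 .
\]
The first minimum is $\frac54(2\beta)^{2/5}\approx2.50$, attained at $r=\frac12$. Let $r_*$ attain the second. Numerically, $r_*\approx0.276$ and $C_\cF\approx1.93$.

The optimal estimator is a QS estimator at frequency zero plus small multiples of QS estimators at $m$ frequencies determined by $h$. Let $h^*(z)=z^mh(1/z)$ and write $h^*(e^{i\omega})/h(e^{i\omega})=e^{i\chi(\omega)}$, with $\chi$ continuous and $\chi(0)=0$. By Lemma~\ref{lem:quad}, $\chi$ increases from $0$ to $2\pi m$ on $[0,2\pi]$ and $\chi'(0)=\ell>0$. Let $x_k=\chi^{-1}(k\pi)$ for $0\le k<2m$, let $\zeta=s\sin\chi$, and set
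\[
c_0=\frac16-\frac{\zeta'''(0)}{3\zeta'(0)},\qquad
c_k=\frac{\zeta'(0)}{2|\zeta'(x_k)|\sin^2(x_k/2)}\quad(1\le k<2m).
\]
For $r>0$, take the bandwidth $L=\lceil(30r^2)^{1/5}(T/(\pi\ell))^{4/5}\rceil$. Take weights $w_j\propto1-j^2/L^2$ on $1\le|j|\le L$ that sum to one, and let $\sigma^2=\sum_jw_j(2\pi j/T)^2$. Define
\[
\cI(\omega)=\Big|\sum_tY_te^{it\omega}\Big|^2,\qquad
\bar\cI(x)=\sum_jw_j\,\cI(x+2\pi j/T).
\]
With $\tilde x_k$ a multiple of $2\pi/T$ nearest to $x_k$, the estimators are
\begin{align}
\widehat V_{h,r}&=\bar\cI(0)+\frac{\sigma^2}2\sum_{k\text{ even}}c_k\,\bar\cI(\tilde x_k)+\sigma^3\|MY\|^2,\label{eq:est}\\
\widehat V_h^{\max}&=\max\{\widehat V_{h,r_*},\ \widehat V_{\rm plug}\},\qquad \widehat V_{\rm plug}=(MY)'W(MY).\notag
\end{align}
For $h\equiv1$ we have $\ell=m$, $x_k=k\pi/m$, $c_0=(2m^2+1)/6$ and $c_k=1/(2\sin^2(x_k/2))$. So $\widehat V_1^{\max}$ requires only $m$ and $T$.

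\begin{theorem}[Least MSE under $m$-dependence]\label{thm:ts}
Fix $m$ and $h$, and let $T\to\infty$.
\begin{enumerate}
\item[(i)] \textbf{Validity.} For each $r>0$ and all $T\ge T_0(m,h,r)$, $\widehat V_{h,r}$ is a conservative, location-invariant quadratic form. Hence $\widehat V_h^{\max}\in\cF$ for large $T$.
\item[(ii)] \textbf{Pointwise MSE.}
\[
R_\cA\sim C_\cA\,\theta_0^2\,(\ell/T)^{4/5},\qquad R_\cF\sim C_\cF\,\theta_0^2\,(\ell/T)^{4/5}.
\]
These values are attained asymptotically by $\widehat V_{h,1/2}$ and $\widehat V_h^{\max}$, respectively. Both estimators have relative MSE $O(T^{-4/5})$ at every other invertible Gaussian moving average of order at most $m$.
\item[(iii)] \textbf{Minimax MSE.} Let $\mathcal G_T$ be the Gaussian laws with equal means and covariance $\Sigma\in\cS$, $\Sigma\preceq I$. Then
\[
\inf_{f\in\cF}\sup_{P\in\mathcal G_T}\E_P(f(Y)-\theta(P))^2\sim C_\cF\,T^2(m/T)^{4/5},
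\]
and $\widehat V_1^{\max}$ attains this value asymptotically.
\item[(iv)] \textbf{Truncation.} $\liminf\E_0(Y'W^+Y-\theta_0)^2/\theta_0^2>0$.
\end{enumerate}
\end{theorem}

At the reference law the plug-in has relative MSE $O(1/T)$. The slower rate in (ii) is therefore the exact cost of guarding against heterogeneous means when the means are in fact equal.

\section{Two-Way Clustering with Serial Correlation}

Now observe a $G\times T$ panel. Let $\cS$ require only that $\Cov(Y_{gt},Y_{g'u})=0$ when $g\ne g'$ and $|t-u|>m$. This is a finite-range version of the dependence in Chiang, Hansen and Sasaki (2024). The target is $\Var(\sum_{g,t}Y_{gt})$. With $y_t=\sum_gY_{gt}$, define
\[
\widehat V_h^{\rm pan}=\sum_g\Big(\sum_tY_{gt}\Big)^2+\sum_{g,t}Y_{gt}^2+\widehat V_h^{\max}(y).
\]

\begin{theorem}[Least MSE in the panel]\label{thm:panel}
For all $G$ and all $T\ge T_1(m,h)$, $\widehat V_h^{\rm pan}$ is conservative. Let the reference be $Y_{gt}=a_g+u_t+e_{gt}$ with independent components. Here $a_g$ is iid $N(0,\sigma_a^2)$, $e_{gt}$ is iid $N(0,\sigma_e^2)$ with $\sigma_e>0$, and $u$ is the moving average of Section~\ref{sec:ts}. If $G\asymp T\to\infty$, then
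\[
R_\cF\sim C_\cF\,\{G^2Ts(0)\}^2\,(\ell/T)^{4/5},
\]
and $\widehat V_h^{\rm pan}$ attains this value asymptotically.
\end{theorem}

Yap's estimator for this setting is conservative in finite samples for a Bartlett-weighted target, which approaches the true variance in the limit. The guarantee here is for the true variance. His limit theory allows dependence of infinite range, which Theorem~\ref{thm:panel} does not.

\section{Conclusion}

At Gaussian laws, quadratic forms and their floored versions solve the level and MSE problems among all conservative estimators, for any covariance cone. Truncation is the solution under a block condition that demeaned multiway clustering satisfies. Under $m$-dependence a corrected QS estimator takes its place.

The results have three limits. The lower bounds over $\cF$ use the whole model $\mathcal P(\cS)$, which restricts only second moments. The asymptotic constants are for fixed $m$ and references with equal means. Attaining the pointwise constant requires tuning to $h$, although validity, the rate and the minimax constant do not.

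\appendix
\section{Supplementary Results}

\begin{lemma}[First-order condition]\label{lem:kkt}
Let $R$ be convex and differentiable on the symmetric matrices, and let $A$ minimize $R$ over $\cA$. Then $\nabla R(A)=\Gamma+\Lambda$, where
\[
\Gamma\in\cS,\qquad \tr(A\Gamma)=\tr(W\Gamma),\qquad \Lambda\succeq0,\qquad A\Lambda=0 .
\]
\end{lemma}

\begin{lemma}[Upper half of the MSE]\label{lem:half}
Let $X=\sum_jk_j(\xi_j^2-1)$ be a finite sum with $k_j\ge0$ and iid $N(0,1)$ variables $\xi_j$. For $b\ge0$,
\[
\E(b+X)_+^2\ge\tfrac12\E(b+X)^2=\tfrac12b^2+\sum_jk_j^2 .
\]
\end{lemma}

\begin{lemma}[Quadrature]\label{lem:quad}
In Section~\ref{sec:ts}, $\chi'>0$, $\chi(2\pi)=2\pi m$ and $\chi'(0)=\ell$. Every even trigonometric polynomial $p$ of degree at most $m$ satisfies
\begin{equation}\label{eq:quad}
\cD(p):=p''(0)+\sum_{k\text{ even}}c_k\,p(x_k)=\sum_{k\text{ odd}}c_k\,p(x_k).
\end{equation}
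In particular, $\cD(p)\ge0$ when $p\ge0$. Also $\cD(s)=s(0)\ell^2/2$.
\end{lemma}

Identity \eqref{eq:quad} is a second-derivative relative of the interpolation formulas of M.~Riesz type, which are used to prove Bernstein inequalities for polynomials and rational functions (see Borwein and Erd\'elyi, 1995).

\begin{example}[A non-Gaussian reference]\label{ex}
Let $\cS=\Sym_2^+$ and $\theta=-\Cov(Y_1,Y_2)$. The function $f(y)=\frac14y_1^4+\frac34|y_2|^{4/3}-y_1y_2$ is conservative, by the inequalities of Jensen and Young. It vanishes at $Y=(Z,Z^3)$ with $Z\sim N(0,1)$. Every $A\in\cA$ is nonzero and positive semidefinite, so every conservative quadratic form has positive level at this law.
\end{example}

\section{Proofs}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Replace $Y$, $W$ and $\cS$ by $\Psi^{-1/2}Y$, $\Psi^{1/2}W\Psi^{1/2}$ and $\Psi^{-1/2}\cS\Psi^{-1/2}$. We may then assume $\Psi=I$.

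\emph{(i).} The function $R(A)=\E_0\phi(Y'AY)$ is convex and differentiable. Since $R(A)\ge\phi(\tr A)$, it is coercive on the nonempty closed set $\cA\subseteq\Sym_n^+$. So a minimizer exists. Let $A$ be any minimizer and put $q=Y'AY$. Lemma~\ref{lem:kkt} gives
\begin{equation}\label{eq:foc}
\E_0[\phi'(q)YY']=\Gamma+\Lambda .
\end{equation}
Take $f\in\cF$ with finite risk. Convexity gives $\phi(f)\ge\phi(q)+\phi'(q)(f-q)$, so it suffices to prove
\begin{equation}\label{eq:goal}
\E_0[\phi'(q)f]\ge\E_0[\phi'(q)q].
\end{equation}
Let $c=\E_0\phi'(q)$. If $c=0$, both sides vanish. Otherwise let $P^*$ have density $\phi'(q)/c$ with respect to $P_0$.

Let $\Pi$ be the orthogonal projector onto $\ker A$. The density is an even function of $X=(I-\Pi)Y$. So under $P^*$ the vector $X$ has mean zero, and $\Pi Y\sim N(0,\Pi)$ is independent of $X$. Equation \eqref{eq:foc} becomes
\[
\Var^*(X)+\Pi=(\Gamma+\Lambda)/c .
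\]
Multiply on both sides by $\Pi$. Since $A\Lambda=0$, we have $\Pi\Lambda\Pi=\Lambda$, and hence $\Pi=(\Pi\Gamma\Pi+\Lambda)/c\succeq\Lambda/c$.

We can therefore take $\eta\sim N(0,\Lambda/c)$ and $\eta'\sim N(0,\Pi-\Lambda/c)$, independent of each other and of $X$. Then $X+\eta'+\eta$ has law $P^*$. Given $\eta$, its covariance is
\[
\Var^*(X)+\Pi-\Lambda/c=\Gamma/c\in\cS .
\]
Thus $P^*$ is a mixture of laws in $\mathcal P(\cS)$, each with target $\tr(W\Gamma)/c$. Because $f$ is conservative,
\[
\E^*f\ge\tr(W\Gamma)/c=\tr(A\Gamma)/c=\tr(A(\Gamma+\Lambda))/c=\E^*q .
\]
This is \eqref{eq:goal}.

\emph{(ii).} Let $q=Y'A_\phi Y$. For $f\in\cF$, part (i) gives $\E_0(f-\theta_0)^2\ge\E_0\phi(f)\ge\E_0\phi(q)$. The estimator $\max\{\theta_0,q\}$ is at least $q$, so it is conservative, and its squared error is $\phi(q)$. Hence
\begin{equation}\label{eq:RF}
R_\cF=\min_{A\in\cA}\E_0(Y'AY-\theta_0)_+^2 .
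\end{equation}
For $A\in\cA$ the bias satisfies $b:=\tr A-\theta_0\ge\tr((A-W)\Sigma)\ge0$. Diagonalizing $A$ and applying Lemma~\ref{lem:half} gives $R_\cF\ge R_\cA/2$. The bound $R_\cF\le R_\cA$ is immediate.

For sharpness, take $W=\Sigma=\Psi=I$ and $\cS=\{aI:a\ge0\}$. Every $A\in\cA$ has $\tr A\ge n$, so $R_\cA=2n$. On the other hand, $R_\cF\le\E(\chi_n^2-n)_+^2\sim n$.

\emph{(iii).} The MSE of $A$ is $b^2+2\|A\|_F^2$. It is strongly convex, so it has a unique minimizer on $\cA$. For $A\in\cA$, $\Gamma\in\cS$ and $H=(\Gamma-tI)^+$,
\begin{equation}\label{eq:weak}
\tr(W\Gamma)-t\theta_0\le\tr(A(\Gamma-tI))+tb\le\tr(AH)+tb .
\end{equation}
So the objective in \eqref{eq:dual} is at most
\[
b^2+2\|A\|_F^2-(t-b)^2-\tfrac12\|H-2A\|_F^2 .
\]
Now let $A$ be the minimizer. Lemma~\ref{lem:kkt}, applied to half the MSE, gives $bI+2A=\Gamma+\Lambda$. Since $A\Lambda=0$, we have $(\Gamma-bI)^+=(2A-\Lambda)^+=2A$. For this $\Gamma$ and $t=b$, both inequalities in \eqref{eq:weak} are equalities, which proves \eqref{eq:dual}. The last display then shows that every maximizer has $t=b$ and $H=2A$.
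\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:et}]
\emph{(a)$\Rightarrow$(b).} At a block-isotropic law, the conditional law of $Y$ given $\tau(Y)$ almost surely has covariance $\sum_{k\ge1}\|\Pi_kY\|^2\Pi_k/d_k$. This matrix lies in $\cS$ by (a). Since $W\Pi_k=\lambda_k\Pi_k$, the target of the conditional law is $Y'W^+Y$. Hence every $f\in\cF$ satisfies
\begin{equation}\label{eq:RB}
\E[f(Y)\mid\tau(Y)]\ge Y'W^+Y\quad\text{almost surely}.
\end{equation}
Jensen's inequality and the monotonicity of $\phi$ give (b).

\emph{(b)$\Rightarrow$(c).} Take $\phi(x)=x$.

\emph{(c)$\Rightarrow$(a).} The law $N(0,\Pi_k)$ is block isotropic, so $W^+$ minimizes $\tr(A\Pi_k)$ over $\cA$. Lemma~\ref{lem:kkt} gives $\Pi_k=\Gamma+\Lambda$. Since $0\preceq\Lambda\preceq\Pi_k$, the range of $\Lambda$ lies in that of $\Pi_k$. Thus $0=W^+\Lambda=\lambda_k\Lambda$, and $\Pi_k=\Gamma\in\cS$.

\emph{(d).} Fix $y$. Let $P_y$ be the law of $\Pi_0y+\sum_{k\ge1}\|\Pi_ky\|U_k$, where the $U_k$ are independent and uniform on the unit spheres of $\range\Pi_k$. This law is block isotropic and has $\tau(Y)=\tau(y)$. Apply \eqref{eq:RB}.

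\emph{(e).} Put $a_k=\tr(A\Pi_k)/d_k$ and $\bar A=\Pi_0A\Pi_0+\sum_{k\ge1}a_k\Pi_k$. By (a), $a_k\ge\lambda_k$. At a block-isotropic law, $\E[Y'AY\mid\tau(Y)]=Y'\bar AY$. If $y'Ay$ depends only on $\tau(y)$, this identity under each $P_y$ shows that $A=\bar A$. In either case the MSE of $A$ is at least that of $\bar A$.

Let $q=Y'W^+Y$ and $\Delta=Y'(\bar A-W^+)Y$. The variable $\Delta$ is a nonnegative combination of the variables named in (e). So $\Delta\ge0$ and $\Cov(q,\Delta)\ge0$. Therefore
\[
\E(q+\Delta-\theta_0)^2-\E(q-\theta_0)^2=\E\Delta^2+2\Cov(q,\Delta)+2(\E q-\theta_0)\E\Delta\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Note that $L\asymp T^{4/5}$ and $\sigma^2\sim(2\pi L/T)^2/5\asymp T^{-2/5}$. The symbols $O_2$ and $o_2$ refer to the $L^2$ norm.

For a symmetric matrix $B$, let $p_B(\omega)=\sum_{t,u}B_{tu}e^{i(t-u)\omega}$. For a trigonometric polynomial $p$, let $\|p\|$ be its largest Fourier coefficient in absolute value. If $B\succeq0$, then $p_B\ge0$ and $\|p_B\|\le\tr B$.

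\textbf{Step 1: Validity.} For large $T$ we have $1+\sigma^2c_0/2>0$, so \eqref{eq:est} is a positive semidefinite form. Every frequency it uses is then a multiple of $2\pi/T$ but not of $2\pi$, so it is location invariant.

Let $\cK(p)$ denote the first two terms of \eqref{eq:est} with $\cI$ replaced by $p$. If $Y$ has mean zero and covariance $B$, then
\begin{equation}\label{eq:mean}
\E\widehat V_{h,r}=\cK(p_B)+\sigma^3\{\tr B-p_B(0)/T\}.
\end{equation}
A nonzero mean can only increase the expectation. The weights are symmetric and $|\tilde x_k-x_k|=O(1/T)=O(\sigma^2)$. So Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\cK(p)=p(0)+\tfrac12\sigma^2\cD(p)+O(\sigma^4)\|p\|,
\end{equation}
uniformly over even $p$ of degree at most $m$.

For $\Sigma\in\cS$ we have $\theta=p_\Sigma(0)\le(2m+1)\tr\Sigma$, and $\cD(p_\Sigma)\ge0$ by Lemma~\ref{lem:quad}. Thus
\[
\E\widehat V_{h,r}-\theta\ge\{\sigma^3-O(\sigma^4)\}\tr\Sigma ,
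\]
with a constant that does not depend on the law. This proves (i).

\textbf{Step 2: Upper bounds.} At the reference, $\|p_\Sigma-Ts\|=O(1)$ and $\theta_0=Ts(0)+O(1)$. By \eqref{eq:mean}, \eqref{eq:taylor} and Lemma~\ref{lem:quad}, the relative bias is
\[
b:=\E_0\widehat V_{h,r}/\theta_0-1\sim\sigma^2\ell^2/4\sim(\pi\ell L/T)^2/5 .
\]

Define $Y^\circ$ like $Y$, but with the indices of the innovations reduced modulo $T$ to $\{1,\dots,T\}$. Let $\cI^\circ$ be the corresponding version of $\cI$. The two series differ only in their first $m$ terms, so $\cI(\omega)-\cI^\circ(\omega)=O_2(T^{1/2})$ uniformly in $\omega$. The variables $\cI^\circ(2\pi j/T)$, $0\le j\le T/2$, are independent with variances $O(T^2)$. For $0<j<T/2$ they equal $Ts(2\pi j/T)E_j$, with $E_j$ standard exponential.

Since $w_j=O(1/L)$, each $\bar\cI(\tilde x_k)$ has standard deviation $O(T/\sqrt L)=O(T^{3/5})$. After centering, the last two terms of \eqref{eq:est} are therefore $o_2(T^{3/5})$. Hence
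\[
\widehat V_{h,r}/\theta_0-1=b+\sum_{j=1}^L2w_j(E_j-1)+o_2(T^{-2/5}).
\]
The sum has variance $v\sim6/(5L)$. The choice of $L$ gives $b/\sqrt v\to r$ and $bv^2\sim\beta(\ell/T)^2$, so $v\sim(\beta/r)^{2/5}(\ell/T)^{4/5}$. The standardized sum converges in law to $Z$ and has unit variance, so its square is uniformly integrable. For both $\psi(x)=x^2$ and $\psi(x)=x_+^2$, it follows that
\begin{equation}\label{eq:upper}
\E_0\psi(\widehat V_{h,r}/\theta_0-1)\sim(\beta/r)^{2/5}(\ell/T)^{4/5}\,\E\psi(r+Z).
\end{equation}

Next, $\|MWM\|_F^2=O(T)$, and $MWM-W$ has rank at most two and bounded operator norm. So $\widehat V_{\rm plug}-\theta=O_2(T^{1/2})$, uniformly over centered Gaussian laws in the model whose covariances have bounded operator norm. Uniformly over such laws,
\begin{equation}\label{eq:floor}
\widehat V_h^{\max}-\theta=(\widehat V_{h,r_*}-\theta)_++O_2(T^{1/2}).
\end{equation}
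Equations \eqref{eq:upper} and \eqref{eq:floor} give the upper bounds in (ii). At any other invertible moving average, the same calculation gives bias and standard deviation $O(T^{3/5})$.

\textbf{Step 3: Reduction of the lower bound to weights.} By \eqref{eq:RF}, it suffices to bound $\E_0\psi(Y'AY/\theta_0-1)$ from below for both choices of $\psi$ and any sequence $A=A_T\in\cA$. Fix $0<\epsilon<\frac12$ and put
\[
p=(1-\epsilon)\,s\sin^2(\chi/2)+\epsilon\,(\min s)\sin^2(\omega/2).
\]
On the unit circle, $s\sin^2(\chi/2)=|h^*-h|^2/4$. So $p$ is an even trigonometric polynomial of degree at most $m$ with $0\le p\le s$. On $[-\pi,\pi]$ it vanishes only at zero. Since $\chi'(0)=\ell$, there is $\delta>0$ such that
\begin{equation}\label{eq:ratio}
p(\omega)/s(\omega)\ge\min\{\delta,\ (1-2\epsilon)\ell^2\omega^2/4\},\qquad|\omega|\le\pi .
\end{equation}

Let $\cT(p)$ be the $T\times T$ Toeplitz matrix with symbol $p$, so that $\Sigma=\cT(s)$. Choose $F$ with $FF'=\cT(s)$ and $F\operatorname{diag}(\gamma_j)F'=\cT(p)$, where $\gamma_0\le\dots\le\gamma_{T-1}$. The two Toeplitz matrices are principal submatrices of the circulants of order $T+m$ with the same symbols. The generalized eigenvalues of those circulants are the values of $p/s$ at the multiples of $2\pi/(T+m)$ in $(-\pi,\pi]$. The $(j+1)$th smallest of these frequencies in absolute value is at least $\pi j/(T+m)$. The Courant--Fischer theorem and \eqref{eq:ratio} give
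\begin{equation}\label{eq:gamma}
\gamma_j\ge\min\{\delta,\alpha j^2\},\qquad\alpha:=\frac{(1-2\epsilon)\pi^2\ell^2}{4(T+m)^2}.
\end{equation}

Write $Y=F\xi$ with $\xi\sim N(0,I)$. Put $k_j=(F'AF)_{jj}/\theta_0\ge0$, and let $b=\sum_jk_j-1\ge0$ now denote the relative bias of $A$. Conditioning on all the $|\xi_j|$ gives
\begin{equation}\label{eq:diag}
\E_0\psi(Y'AY/\theta_0-1)\ge\E\psi\Big(b+\sum_jk_j(\xi_j^2-1)\Big).
\end{equation}
Since $\cT(s-p)\in\cS$, we have $\theta_0b=\tr((A-W)\cT(s))\ge\tr((A-W)\cT(p))$. Also $\tr(W\cT(p))=Tp(0)+O(1)=O(1)$. So for some constant $C>0$,
\begin{equation}\label{eq:bias}
\sum_jk_j\gamma_j\le b':=b+C/T .
\end{equation}

\textbf{Step 4: The lower bound.} It is enough to consider subsequences along which the risk is $O(T^{-4/5})$. By \eqref{eq:diag} and Lemma~\ref{lem:half}, $b=O(T^{-2/5})$ and $\sum_jk_j^2=O(T^{-4/5})$ along such a subsequence. Let
\[
\cJ=\{j:k_j\le T^{-1/2},\ \alpha j^2\le\delta\},\qquad v=2\sum_{j\in\cJ}k_j^2 .
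\]
By \eqref{eq:gamma} and \eqref{eq:bias},
\[
\sum_{j\notin\cJ}k_j\le T^{1/2}\sum_jk_j^2+b'/\delta\to0,\qquad \sum_{j\in\cJ}k_jj^2\le b'/\alpha .
\]
Set $B=(5b'/\alpha)^{1/2}$. We have $1\le(1-j^2/B^2)_++j^2/B^2$ and $\sum_{j\ge0}(1-j^2/B^2)_+^2\le1+8B/15$. The Cauchy--Schwarz inequality gives
\[
1-o(1)\le\sum_{j\in\cJ}k_j\le(v/2)^{1/2}(1+8B/15)^{1/2}+\tfrac15 .
\]
Since $v\to0$, this yields $vB\ge12/5-o(1)$. Squaring,
\begin{equation}\label{eq:trade}
b'v^2\ge\{144/125-o(1)\}\,\alpha=\{1-2\epsilon-o(1)\}\,\beta(\ell/T)^2 .
\end{equation}
Both $b'$ and $\sqrt v$ are $O(T^{-2/5})$, so \eqref{eq:trade} forces both to be of that exact order. In particular $b\sim b'$, and along a further subsequence $b/\sqrt v\to r\in(0,\infty)$.

Also $\max_{j\in\cJ}k_j/\sqrt v\to0$, so $v^{-1/2}\sum_{j\in\cJ}k_j(\xi_j^2-1)$ converges in law to $Z$. Remove the terms with $j\notin\cJ$ from \eqref{eq:diag} by Jensen's inequality, and apply Fatou's lemma. The risk is then at least $v\{\E\psi(r+Z)-o(1)\}$. By \eqref{eq:trade},
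\[
v\ge\{1-o(1)\}\,\{(1-2\epsilon)\beta/r\}^{2/5}(\ell/T)^{4/5}.
\]
Minimizing over $r$ and letting $\epsilon\downarrow0$ completes (ii).

\textbf{Step 5: Minimaxity.} The lower bound in (iii) is (ii) with $h\equiv1$. For the upper bound, location invariance lets us take $Y\sim N(0,\Sigma)$. The matrix $I-\Sigma$ is banded and positive semidefinite, so it lies in $\cS$. Let $\tilde Y\sim N(0,I-\Sigma)$ be independent of $Y$, and write $\widehat V=\widehat V_{1,r_*}$. By (i),
\[
\E[\widehat V(Y+\tilde Y)\mid Y]-T=\widehat V(Y)+\E\widehat V(\tilde Y)-T\ge\widehat V(Y)-\theta .
\]
By Jensen's inequality, $\E(\widehat V(Y)-\theta)_+^2$ is at most its value at $\Sigma=I$. Now apply \eqref{eq:upper} and \eqref{eq:floor}.

\textbf{Step 6: Truncation.} A unit vector $z$ with entries $(1,-2,1)/\sqrt6$ at positions $t$, $t+1$ and $t+m+1$ has $z'Wz=-\frac13$. There are $\lfloor T/(m+2)\rfloor$ such vectors with disjoint supports, so $\tr W^-\ge\frac13\lfloor T/(m+2)\rfloor$. The bias of ET is $\tr(W^-\Sigma)\ge(\min s)\tr W^-$, which is of the same order as $\theta_0$. This proves (iv).
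\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:panel}]
\emph{Validity.} Replacing $\widehat V_h^{\max}$ by $\widehat V=\widehat V_{h,r_*}$ lowers the estimator and makes it a positive semidefinite form. So we may make this replacement and take the mean to be zero.

Let $\Omega=\sum_g\Var(Y_{g\cdot})\succeq0$ and write $\Var(y)=\Omega+B$. The matrix $B$ has bandwidth $m$ but may be indefinite. We have $\theta=\one'\Omega\one+p_B(0)$. Put $t_1=\tr\Omega$ and $t_2=\tr(\Omega+B)$, so that $\|p_B\|\le t_1+t_2$.

For every $x$, $\sum_{j=0}^{T-1}p_\Omega(x+2\pi j/T)=Tt_1$. Also $p_B\ge-p_\Omega$ and $T\max_jw_j=O(1/\sigma)$. Hence
\[
p_B(x)=\sum_jw_jp_B(x+2\pi j/T)+O(\sigma^2)\|p_B\|\ge-O(1/\sigma)\,t_1-O(\sigma^2)\,t_2 .
\]
By the right side of \eqref{eq:quad}, $\cD(p_B)$ obeys a lower bound of the same form. Moreover $\cK(p_\Omega)\ge0$ and $\theta/T\le t_1+(2m+1)(t_1+t_2)/T$. Equations \eqref{eq:mean} and \eqref{eq:taylor} now give
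\[
\E\widehat V(y)\ge p_B(0)-O(\sigma)\,t_1+\{\sigma^3-O(\sigma^4)\}\,t_2 ,
\]
with constants that depend only on $m$ and $h$. The first two terms of $\widehat V_h^{\rm pan}$ have total expectation $\one'\Omega\one+t_1$. The sum is at least $\theta$ for large $T$.

\emph{Lower bound.} Put $\theta_1=GT^2\sigma_a^2+GT\sigma_e^2$. Given $f\in\cF$, define, for $x\in\R^T$,
\[
\tilde f(x)=G^{-2}\big\{\E f\big((a_g+x_t+e_{gt})_{g,t}\big)-\theta_1\big\}.
\]
Let $x$ be independent of $(a,e)$ with any law in the model of Section~\ref{sec:ts}. The resulting panel lies in the panel model and has target $\theta_1+G^2\Var(\sum_tx_t)$. So $\tilde f$ is conservative for the time-series problem, and point masses show that $\tilde f\ge0$. By Jensen's inequality, the MSE of $f$ is at least $G^4$ times that of $\tilde f$. Theorem~\ref{thm:ts}(ii) gives the lower bound.

\emph{Upper bound.} At the reference, $\sum_tY_{gt}-Ta_g$ has $L^4$ norm $O(T^{1/2})$. Since $G\asymp T$, the first two terms of $\widehat V_h^{\rm pan}$ sum to $\theta_1+O_2(T^{5/2})$.

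By location invariance and homogeneity, $\widehat V_h^{\max}(y)=G^2\widehat V_h^{\max}(u+\bar e)$, where $\bar e\sim N(0,\sigma_e^2I/G)$. Let $A$ be the matrix of either quadratic form in the maximum. Its eigenvalues have absolute sum $O(T)$, and $\Var(u)$ has bounded operator norm. Expanding in the eigenbasis of $A$ gives $2\bar e'Au+\bar e'A\bar e=O_2(T/\sqrt G)$. With $\theta_u=\Var(\sum_tu_t)$, we obtain
\[
\widehat V_h^{\rm pan}-\theta_0=G^2\{\widehat V_h^{\max}(u)-\theta_u\}+O_2(T^{5/2}).
\]
The first term has $L^2$ norm of order $T^{13/5}$, and Theorem~\ref{thm:ts}(ii) gives its constant.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
The matrix $-\nabla R(A)$ lies in the normal cone of $\cA=\Sym_n^+\cap(W+\cS^*)$ at $A$. When two convex sets have a common relative interior point, the normal cone of their intersection is the sum of their normal cones (Rockafellar, 1970, Corollary 23.8.1). A large multiple of $I$ is such a point, because $\cS^*\supseteq\Sym_n^+$.

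The normal cone of a closed convex cone $\mathcal C$ at $x$ is $\{-z:z\in\mathcal C^*,\ \langle z,x\rangle=0\}$. Now use $\cS^{**}=\cS$, the self-duality of $\Sym_n^+$, and the fact that $\tr(A\Lambda)=0$ implies $A\Lambda=0$ for positive semidefinite matrices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Let $U=\xi^2-1$ and $\Delta(a)=\E(U-a)_+^2-\E(-U-a)_+^2$. We claim that $\Delta\ge0$. The identities $x_+^2+(-x)_+^2=x^2$ and $\E U=0$ show that $\Delta$ is even. For $a\ge1$ the second term of $\Delta$ vanishes. For $0\le a<1$,
\[
\Delta(a)\ge\E(\xi^2-2)_+^2-\E(1-\xi^2)_+^2=3-\E(2-\xi^2)_+^2-\E(1-\xi^2)_+^2 .
\]
Bounding the normal density by its maximum gives $\E(c-\xi^2)_+^2\le16c^{5/2}/(15\sqrt{2\pi})$. The two subtracted terms therefore total less than $2.84$, which proves the claim.

By the claim, changing the sign of one summand of $X$ cannot increase the expected squared positive part, conditionally on the other summands. Changing all the signs in turn gives $\E X_+^2\ge\E(-X)_+^2$. Hence
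\[
\E(b+X)_+^2\ge\E X_+^2\ge\E(-X)_+^2\ge\E(-b-X)_+^2 .
\]
The two outer terms sum to $\E(b+X)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
The polynomial $h^*$ has $m$ zeros $z_1,\dots,z_m$. They lie in the open unit disc and are closed under conjugation, and $h^*/h=\prod_j(z-z_j)/(1-\bar z_jz)$. So $\chi$ is odd, and
\[
\chi'(\omega)=\sum_j\frac{1-|z_j|^2}{|e^{i\omega}-z_j|^2}>0,\qquad\chi(2\pi)=2\pi m .
\]
Taking the logarithmic derivative of $h^*/h$ at $z=1$ gives $\chi'(0)=\ell$.

With $z=e^{i\omega}$, we have $\zeta=z^{-m}\{h^*(z)^2-h(z)^2\}/(2i)$. Its two extreme coefficients are nonzero, because $|h_m/h_0|=\prod_j|z_j|<1$. So $\zeta$ has exactly $2m$ complex zeros in a period strip. These are the $x_k$, and $\zeta'(x_k)=(-1)^ks(x_k)\chi'(x_k)$.

The function $p(\omega)/\{\zeta(\omega)\sin^2(\omega/2)\}$ is meromorphic and $2\pi$-periodic, and it tends to zero uniformly as $|\operatorname{Im}\omega|\to\infty$. Its residues in a period strip therefore sum to zero. At zero, $p$ is even, $\zeta$ is odd, and $\sin^2(\omega/2)=\frac14\omega^2(1-\omega^2/12+\cdots)$. The residue there is $2\{p''(0)+c_0p(0)\}/\zeta'(0)$. At $x_k$ with $k\ge1$, the residue is $2(-1)^kc_kp(x_k)/\zeta'(0)$. This proves \eqref{eq:quad}.

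Finally, $s=p_1+p_2$, where
\[
p_1=s\sin^2(\chi/2)=|h^*-h|^2/4,\qquad p_2=s\cos^2(\chi/2)=|h^*+h|^2/4 .
\]
Both are even and of degree at most $m$. Since $p_2(x_k)=0$ for odd $k$, we have $\cD(p_2)=0$. Since $p_1(x_k)=0$ for even $k$, we have $\cD(p_1)=p_1''(0)=s(0)\ell^2/2$.
\end{proof}

\subsection{Proof of the Corollary}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
For $e\ne\emptyset$, the eigenvalue of $W$ on $\range\Pi_e$ is $(-1)^{|e|+1}\prod_{j\notin e}(G_j-1)$. Hence
\[
\widetilde W:=\kappa MWM=n\sum_{e\ne\emptyset}(-1)^{|e|+1}\Pi_e/d_e,\qquad \widehat V_{\rm odd}=Y'\widetilde W^+Y .
\]
Since $W\one=n(1-1/\kappa)\one$, we have $MWM=W-(1-1/\kappa)J$. On $\cS$, $\tr(J\Sigma)=\tr(W\Sigma)=\theta$, and so $\tr(\widetilde W\Sigma)=\theta$. Thus $\widehat V_{\rm odd}$ is conservative.

At two cells that differ in every index, the entry of $\Pi_e$ is $(-1)^{|e|}/n$. So $\Pi_e+\Pi_\emptyset\in\cS$ whenever $|e|$ is odd. Let $\widetilde\cS$ be the cone generated by these $\Pi_e$, and let $X$ have covariance $\sum_{|e|\text{ odd}}s_e\Pi_e\in\widetilde\cS$. Add $\eta\one$ to $X$, where $\eta$ is independent of $X$ with variance $\sum_es_e/n$. The sum has covariance $\sum_es_e(\Pi_e+\Pi_\emptyset)\in\cS$, and its target is $n\sum_es_e=\tr(\widetilde W\Var(X))$. It follows that every location-invariant $f\in\cF$ is conservative for the pair $(\widetilde W,\widetilde\cS)$. That pair satisfies Theorem~\ref{thm:et}(a).

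It remains to check that $MY$ is block isotropic for the blocks $\Pi_e$ with $|e|$ odd. Given $\tau(MY)$, these components remain independent and invariant to relabeling. An invariant mean vector is constant, so it is zero if it lies in $\range\Pi_e$. The entries of an invariant second-moment matrix depend only on which indices agree, so that matrix is a linear combination of the analysis-of-variance projectors. If it is supported on $\range\Pi_e$, it is a multiple of $\Pi_e$, and its trace fixes the multiple.

Theorem~\ref{thm:et}(b) now gives the first optimality claim. Independence gives the covariance condition of Theorem~\ref{thm:et}(e), and conservativeness gives $\theta\le\E\widehat V_{\rm odd}$. The second claim follows.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Andrews, D.~W.~K. (1991): ``Heteroskedasticity and autocorrelation consistent covariance matrix estimation,'' \emph{Econometrica}, 59, 817--858.
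\item Aronow, P.~M., D.~P. Green, and D.~K.~K. Lee (2014): ``Sharp bounds on the variance in randomized experiments,'' \emph{Annals of Statistics}, 42, 850--871.
\item Barankin, E.~W. (1949): ``Locally best unbiased estimates,'' \emph{Annals of Mathematical Statistics}, 20, 477--501.
\item Borwein, P. and T. Erd\'elyi (1995): \emph{Polynomials and Polynomial Inequalities}, Springer.
\item Cameron, A.~C., J.~B. Gelbach, and D.~L. Miller (2011): ``Robust inference with multiway clustering,'' \emph{Journal of Business \& Economic Statistics}, 29, 238--249.
\item Casini, A. (2023): ``Theory of evolutionary spectra for heteroskedasticity and autocorrelation robust inference in possibly misspecified and nonstationary models,'' \emph{Journal of Econometrics}, 235, 372--392.
\item Chan, K.~W. (2022): ``Optimal difference-based variance estimators in time series: A general framework,'' \emph{Annals of Statistics}, 50, 1376--1400.
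\item Chiang, H.~D., B.~E. Hansen, and Y. Sasaki (2024): ``Standard errors for two-way clustering with serially correlated time effects,'' \emph{Review of Economics and Statistics}.
\item Davezies, L., X. D'Haultf\oe uille, and Y. Guyonvarch (2021): ``Empirical process results for exchangeable arrays,'' \emph{Annals of Statistics}, 49, 845--862.
\item Epanechnikov, V.~A. (1969): ``Non-parametric estimation of a multivariate probability density,'' \emph{Theory of Probability and Its Applications}, 14, 153--158.
\item Gao, M. and P. Ding (2023): ``Causal inference in network experiments: regression-based analysis and design-based properties,'' arXiv:2309.07476.
\item Graybill, F.~A. and A.~W. Wortham (1956): ``A note on uniformly best unbiased estimators for variance components,'' \emph{Journal of the American Statistical Association}, 51, 266--268.
\item Hansen, B.~E. (2022): ``A modern Gauss--Markov theorem,'' \emph{Econometrica}, 90, 1283--1294.
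\item Harshaw, C., J. Middleton, and F. S\"avje (2026): ``Optimized variance estimation under interference and complex experimental designs,'' arXiv:2112.01709.
\item Hartung, J. (1981): ``Nonnegative minimum biased invariant estimation in variance component models,'' \emph{Annals of Statistics}, 9, 278--292.
\item Klosin, S. and J. Roth (2026): ``Simple standard errors for complicated (quasi-)experimental designs,'' arXiv:2610.12674.
\item Lei, L. and J. Wooldridge (2022): ``What estimators are unbiased for linear models?'' arXiv:2212.14185.
\item Park, B. and S. Wager (2026): ``Neyman jackknife: Design-based variance estimation for causal inference under interference,'' arXiv:2604.24017.
\item Priestley, M.~B. (1962): ``Basic considerations in the estimation of spectra,'' \emph{Technometrics}, 4, 551--564.
\item Pukelsheim, F. (1981): ``On the existence of unbiased nonnegative estimates of variance covariance components,'' \emph{Annals of Statistics}, 9, 293--299.
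\item Rockafellar, R.~T. (1970): \emph{Convex Analysis}, Princeton University Press.
\item Tamura, W. (2018): ``Bayesian persuasion with quadratic preferences,'' working paper.
\item Xu, R. and L. Yap (2024): ``Clustering with potential multidimensionality: Inference and practice,'' arXiv:2411.13372.
\item Yap, L. (2026): ``Variance estimation with dependence and heterogeneous means,'' arXiv:2603.11497.
\end{list}

\end{document}
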